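# On the Iteration Complexity of EM Distribution Reconstruction under Gaussian Perturbation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In privacy preserving data mining, the distribution of an attribute is often estimated from $N$ values to which noise has been added. Agrawal and Aggarwal introduced an Expectation Maximization (EM) algorithm for this task. Their main theorem asserts that it converges to the maximum likelihood estimate (MLE), but gives no rate. This paper determines the rate for Gaussian noise of fixed variance, a fixed bounded domain, and $K\le e^{\sqrt{\log N}}$ bins of equal width. For every database, with probability $1-o(1)$ over the noise, the MLE is unique and EM comes within $L_1$ distance $\varepsilon\le 1/2$ of it in $N^{1+o(1)}\log(1/\varepsilon)$ iterations. No separation, conditioning or strict complementarity is assumed. A matching lower bound holds for all sufficiently small $\varepsilon$ when $K\ge\log^3N$ and the records are drawn independently from a density bounded above and away from zero on the domain.

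**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications—*Data Mining*

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

A person who does not wish to disclose a value $x_j$ may still agree to report $z_j=x_j+Y_j$, where $Y_j$ is noise with a public distribution. Agrawal and Srikant [2] proposed to mine such reports by estimating the distribution of the hidden values. Agrawal and Aggarwal [1] modeled this distribution as a histogram with $K$ bins and derived an EM algorithm for it. Their main result, Theorem 4.4 of [1], states that the iterates converge to the unique MLE.

The same iteration is used in portfolio selection and tomography, where its convergence to *some* MLE was proved in [7, 8, 19]. Uniqueness can fail, as ElSalamouny and Palamidessi pointed out [10]. Two kinds of results address the speed of convergence:

- After $t$ iterations, the normalized log-likelihood is within $(\log K)/t$ of its maximum. See [4], and also [6], which traces the bound to Iusem. This does not bound the distance to the MLE.
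- Convergence is geometric under curvature assumptions [13]. The work closest to ours is that of Polyanskiy and Sellke [15]. For Gaussian location mixtures and generic data in a suitable range, they prove that the MLE is almost surely nondegenerate, also when its support is restricted to a fixed grid. They deduce local geometric convergence of EM with movable atoms. The neighborhood and the rate depend on the data and are not quantified.

The obstacle to an explicit rate is that the likelihood is extremely flat. A finite difference of order $K-1$ across the bins, scaled to unit $L_1$ norm, changes the density of the reports by at most $C^KK^{-K/2}$. For $K\ge\log N$, this is smaller than every power of $1/N$.

Section 2 describes the algorithm and the error metrics. Section 3 introduces a measure of degeneracy. Section 4 proves the upper and lower bounds, and Section 5 concludes. Two technical proofs are deferred to the appendix.

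### 1.1 Contributions of this paper

We consider Gaussian noise and equal bins on a fixed bounded domain. For every database and all $2\le K\le N$, Theorem 4.1 shows that with high probability the MLE is unique, and every EM step shrinks the Kullback–Leibler divergence from it by the factor $1-1/T$, where

$$T=N^{1+o(1)}\,K^{24\sqrt{\log N/\log\log N}}.$$

This is $N^{1+o(1)}$ for $K\le e^{\sqrt{\log N}}$. Theorem 4.2 shows that the exponent $1$ is exact in this range for uniformly distributed records once $K\ge\log N$. It is also exact for every density bounded above and away from zero once $K\ge\log^3N$.

The algorithm and its likelihood are left unchanged. The upper bound uses only the randomness which was added for privacy. The idea that random inputs keep an optimum away from degeneracy comes from smoothed analysis [3, 5, 18]. There the coefficients of a problem are perturbed independently, whereas here $N$ noise values determine all $NK$ coefficients.

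One step of the proof bounds the support size by $O(\log N/\log\log N)$. Han, Shen and Wu [11] proved a bound of this order for the unbinned estimator on a bounded domain, following the zero counting method of [16]. We prove the version that we need. Randomly weighted likelihoods, which are a proof device here, were studied as estimators by Jiang [12].

## 2. QUANTIFICATION OF CONVERGENCE

We choose units so that the $Y_j$ are independent with the standard normal density $\varphi$. The records lie in $\Omega=[-R,R]$, which is divided into bins $\Omega_1,\dots,\Omega_K$ of width $h=2R/K$ with centers $u_i$. Let $\langle F\rangle_i$ be the mean of $F$ over $\Omega_i$, and let $\Delta$ be the probability simplex in $\mathbb R^K$. For $\theta\in\mathbb R^K$, put

$$e_z(u)=e^{zu-u^2/2},\qquad a_i(z)=\langle e_z\rangle_i,\qquad p_\theta=\sum_i\theta_ia_i .$$

Since $\varphi(z)e_z(u)=\varphi(z-u)$, a histogram with bin probabilities $\theta\in\Delta$ produces reports with density $\varphi p_\theta$.

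We represent the data by the measure $\nu=\sum_j\delta_{z_j}$, and later also allow weighted points. Whenever $p_\theta>0$ on the data, define

$$L(\theta)=\frac1N\int\log p_\theta\,d\nu,\qquad g(u)=\frac1N\int\frac{e_z(u)}{p_\theta(z)}\,d\nu(z),\qquad g_i(\theta)=\langle g\rangle_i=\frac{\partial L}{\partial\theta_i}.$$

Note that $\sum_i\theta_ig_i(\theta)=\nu(\mathbb R)/N$. An MLE is a maximizer $\hat\theta$ of $L$ on $\Delta$. When $\nu$ has mass $N$, it is characterized by $g_i(\hat\theta)\le1$ for all $i$, with equality on its support. In terms of bin probabilities, the algorithm of [1] is

$$\theta_i^0=1/K,\qquad \theta_i^{t+1}=\theta_i^t\,g_i(\theta^t).$$

We measure its progress by

$$D(\hat\theta\|\theta^t)=\sum_i\hat\theta_i\log\frac{\hat\theta_i}{\theta_i^t}\qquad\text{and}\qquad\mathcal I_t=\tfrac12\|\theta^t-\hat\theta\|_1 .$$

The second quantity is half the $L_1$ distance between the two histograms, which is the distance used to define information loss in [1].

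*Example 1.* Let $K=2$. If all $z_j=0$, then every $\theta$ is an MLE. Suppose instead that the ratios $a_2(z_j)/a_1(z_j)$ have mean $1$ and are not all equal. Then $(1,0)$ is the unique MLE, and $g_2=1$ there. Hence $\theta_2^{t+1}/\theta_2^t\to1$, and convergence is not geometric. Any geometric rate must therefore exclude some outcomes of the noise. ■

Both of our bounds use the following inequality, which goes back to [7, 8].

**PROPOSITION 2.1.** *Let $\theta^\circ\in\Delta$ and $\theta_i^+=\theta_i^\circ g_i(\theta^\circ)$. Then*

$$D(\theta^+\|\theta^t)-D(\theta^+\|\theta^{t+1})\ge L(\theta^\circ)-L(\theta^t).$$

PROOF. The left side equals $\sum_i\theta_i^+\log g_i(\theta^t)$. Jensen's inequality gives

$$\log\frac{g_i(\theta^t)}{g_i(\theta^\circ)}\ge\frac1{Ng_i(\theta^\circ)}\int\frac{a_i}{p_{\theta^\circ}}\log\frac{p_{\theta^\circ}}{p_{\theta^t}}\,d\nu .$$

Multiply by $\theta_i^+$, sum over $i$, and use $\sum_i\theta_i^+\log g_i(\theta^\circ)=D(\theta^+\|\theta^\circ)\ge0$. ■

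## 3. QUANTIFICATION OF DEGENERACY

From now on, $R$ is fixed, $N$ is sufficiently large in terms of $R$, and $2\le K\le N$. Let $k$ be the least even integer with $k^k\ge N^8$, so that $k=(8+o(1))\log N/\log\log N$. Put

$$\Lambda=N^{1/\sqrt{\log\log N}},\quad Q=kK,\quad M=\lceil\log^3N\rceil,\quad\eta=e^{-\log^2N},\quad J=[-2\sqrt k,2\sqrt k].$$

We write $A\lesssim B$ if $A\le\Lambda^CB$ for a constant $C$ depending only on $R$. This notation absorbs factors $C^k$, $e^{C\sqrt{k\log N}}$ and $\log^CN$. In particular, for real $|z|\le3\sqrt{\log N}$, complex $|u|\le3\sqrt k$ and $\theta\in\Delta$,

$$|e_z(u)|\lesssim1,\qquad 1\lesssim p_\theta(z)\lesssim1.\tag{1}$$

For a set $U$ of bins, define

$$\pi_U(i)=\prod_{b\in U\setminus\{i\}}\frac{|u_i-u_b|}{\sqrt k}.$$

Each factor lies in $[1/Q,1]$. Informally, $\pi_U(i)$ measures how well bin $i$ can be told apart from combinations of the other bins of $U$ after noise is added. The *margins* of an MLE $\theta$ with support $S$ are

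$$\gamma_i=\begin{cases}\theta_i\,\pi_S(i)&i\in S,\\ (1-g_i(\theta))/\pi_S(i)&i\notin S.\end{cases}\tag{2}$$

This scaling will allow us to compare all margins with the sampling error $N^{-1/2}$.

We need some interpolation estimates. For an entire function $F$, let $\|F\|=\max_{|u|\le2\sqrt k}|F(u)|$. Call the points $y_r=r/\sqrt k$, $1\le r\le2k$, the *nodes*. Write $G_\mu=\sum_r\mu_re_{y_r}$, padding $\mu$ with zeros when necessary. By (1), $\|G_\mu\|\lesssim|\mu|$, where $|\cdot|$ is the Euclidean norm.

**PROPOSITION 3.1.** *Let $U$ be a set of $q\le2k$ bins, and let $F$ be entire and real on $\mathbb R$.*

*(a) If $\langle F\rangle_b=0$ for all $b\in U$, then $|\langle F\rangle_i|\lesssim\|F\|\pi_U(i)$ for $i\notin U$, and $|F(u)|\lesssim\|F\|k^{-q/2}$ for complex $|u|\le R+1$.*

*(b) Given reals $\alpha_b$, there is a unique $\mu\in\mathbb R^q$ with $\langle F+G_\mu\rangle_b=\alpha_b$ for all $b\in U$. It is linear in $(F,\alpha)$, and*

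$$|\mu|\lesssim\|F\|+\sum_{b\in U}|\alpha_b|/\pi_U(b).$$

*In particular, a vector $v$ supported in $U$ is zero if $p_v$ vanishes at all nodes.*

*(c) For all $i$ and $\theta\in\Delta$, each of $a_i$ and $a_i/p_\theta$ is uniformly within $\eta/2$ on $J$ of a polynomial of degree at most $M$.*

PROOF. This is proved in Appendix A. ■

Call a data measure of mass $N$ *spread* if it is supported in $|z|\le3\sqrt{\log N}$ and gives mass at least $N/\Lambda$ to every subinterval of $J$ of length $M^{-2}$. For such data, the margins control how fast the likelihood falls away from its maximum.

**PROPOSITION 3.2.** *There is a constant $C_0=C_0(R)$ with the following property. Let $\nu$ be spread, and let $\hat\theta$ be an MLE with support $S$, where $|S|<k$. Suppose that all its margins are at least $\gamma\ge e^{-\log^{7/4}N}$. Then $1-g_i(\hat\theta)\ge\gamma^2/(kQ)$ for $i\notin S$. Moreover, for $\theta\in\Delta$ and*

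$$\rho=\Lambda^{C_0}Q\gamma^{-2}\big(L(\hat\theta)-L(\theta)\big),$$

*we have*

$$\sum_{i\notin S}\theta_i\le\rho,\qquad|\theta_b-\hat\theta_b|\le(\sqrt\rho+\rho)\,\hat\theta_b\quad(b\in S).$$

*In particular, the MLE is unique.*

PROOF. For $b\in S$, (2) gives $\pi_S(b)\ge\gamma$. For $i\notin S$, the partial fraction expansion of $1/\prod_{b\in S}(u-u_b)$ at $u=u_i$ gives

$$\frac1{\pi_S(i)}\le\sum_{b\in S}\frac Q{\pi_S(b)}\le\frac{kQ}\gamma.\tag{3}$$

This proves the first claim.

Put $v=\theta-\hat\theta$, $\Gamma=L(\hat\theta)-L(\theta)$ and $\psi(x)=x-1-\log x$. Then

$$\Gamma=\sum_{i\notin S}(1-g_i(\hat\theta))\theta_i+\frac1N\int\psi(p_\theta/p_{\hat\theta})\,d\nu .$$

Since $\psi(x)\ge(x-1)^2/(2\max(1,x))$, it follows from (1) that

$$\sum_{i\notin S}\pi_S(i)\theta_i\le\Gamma/\gamma,\qquad\frac1N\int p_v^2\,d\nu\lesssim\Gamma.\tag{4}$$

By (3), this gives $\sum_{i\notin S}\theta_i\le kQ\Gamma/\gamma^2$.

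By Proposition 3.1(c), $p_v$ is within $\eta\|v\|_1$ on $J$ of a polynomial $P$ of degree at most $M$. Markov's inequality $\max_J|P'|\le M^2\max_J|P|/(2\sqrt k)$ shows that $|P|$ is at least half its maximum on a subinterval of length $M^{-2}$. Since $\nu$ is spread, (4) yields

$$\max_J|p_v|\lesssim\sqrt\Gamma+\eta\|v\|_1 .$$

Fix $b\in S$. By Proposition 3.1(b), some $G_\mu$ with $|\mu|\lesssim1/\pi_S(b)$ has mean $1$ on bin $b$ and mean $0$ on the other bins of $S$. By part (a), $|\langle G_\mu\rangle_i|\lesssim Q\pi_S(i)/\pi_S(b)$ for $i\notin S$. The identity $\sum_iv_i\langle G_\mu\rangle_i=\sum_r\mu_rp_v(y_r)$ and (4) now give

$$|v_b|\pi_S(b)\lesssim\sqrt\Gamma+Q\Gamma/\gamma+\eta\|v\|_1.\tag{5}$$

Hence $\|v\|_1\lesssim(\sqrt\Gamma+Q\Gamma/\gamma+\eta\|v\|_1)/\gamma$. The ratio $\eta/\gamma$ is smaller than every fixed power of $1/\Lambda$. We can therefore drop the term $\eta\|v\|_1$, first here and then in (5). Dividing (5) by $\hat\theta_b\pi_S(b)\ge\gamma$ finishes the proof. ■

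## 4. CONVERGENCE PROPERTIES OF THE EM RECONSTRUCTION ALGORITHM

We first trade the randomness of the reports for random weights at the nodes. We then bound the margins by comparing volumes in the space of weights, and finally derive the convergence rate.

### 4.1 Derivation of a Weighted Data Set

Let $W=\lfloor\sqrt N/\Lambda^3\rfloor$ and

$$\mathcal W=\Big\{w\in\mathbb R^{2k}:\ \sum_rw_r=2kW,\ \ |w_r-W|\le W/4\text{ for all }r\Big\}.$$

Let $\mathcal W^+$ be the dilation of $\mathcal W$ about its center by the factor $1+1/(2k)$. Volumes are taken in dimension $2k-1$, so $\operatorname{vol}\mathcal W^+\le e\operatorname{vol}\mathcal W$. Given a sum $\nu_0$ of $N-2kW$ unit masses, put $\nu_w=\nu_0+\sum_rw_r\delta_{y_r}$.

**PROPOSITION 4.1.** *For any $x_1,\dots,x_N\in\Omega$, the data $\nu$ can be coupled with a random pair $(\nu_0,w)$, where $w$ is uniform on $\mathcal W$ and independent of $\nu_0$, so that the following holds with probability at least $1-2\Lambda^{-2}$. Both $\nu$ and $\nu_w$ are spread, and their values of $g_i(\theta)$ differ by at most $\eta$ for all $i$ and all $\theta\in\Delta$.*

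PROOF. This is proved in Appendix B. ■

Until the end of Section 4.2, we fix $\nu_0$ with support in $|z|\le3\sqrt{\log N}$, and probabilities refer to $w$. By strict concavity of the logarithm, all MLEs for $\nu_w$ have the same $p_\theta$ on the data, and hence the same function $g$. Call $w$ *sparse* if $g_i=1$ for fewer than $k$ bins. In that case the MLE is unique by Proposition 3.1(b). Let $\mathcal W_S$ be the set of sparse $w$ whose MLE has support $S$. These sets are semialgebraic, and so are measurable.

**PROPOSITION 4.2.** *The probability that $w$ is not sparse is at most $8ek/W$.*

PROOF. Suppose that $w$ is not sparse, and let $l=k/2$. We have $\|g\|\lesssim1$ by (1). Proposition 3.1(a) gives $|g-1|\lesssim k^{-k/2}$ for $|u|\le R+1$. As $l!\le k^{k/2}$, Cauchy's estimates give $|g^{(r)}|\lesssim1$ on $\Omega$ for $0\le r\le l$.

The monic Hermite polynomials satisfy

$$\mathrm{He}_l(z)=\sum_r\binom lr u^{l-r}\mathrm{He}_r(z-u),\qquad\mathrm{He}_r(z-u)e_z(u)=e_z^{(r)}(u).$$

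Therefore, for an MLE $\theta$,

$$\Big|\int\mathrm{He}_l\,d\nu_w\Big|=N\Big|\sum_i\theta_i\Big\langle\sum_r\binom lr u^{l-r}g^{(r)}\Big\rangle_i\Big|\lesssim N.\tag{6}$$

The $l$-th finite difference of $\mathrm{He}_l$ along the nodes is $l!\,k^{-l/2}$. Thus, for some $r$ which does not depend on $w$,

$$|\mathrm{He}_l(y_{r+1})-\mathrm{He}_l(y_r)|\ge2^{-l}l!\,k^{-l/2}\gtrsim k^{k/4}\ge N^2 .$$

Translate the set of nonsparse $w$ by moving $j$ units of weight from $y_r$ to $y_{r+1}$, for integers $0\le j\le W/(8k)$. The translates lie in $\mathcal W^+$ and are disjoint by (6). The bound follows. ■

### 4.2 Estimation of the Margins

Consider vectors $\theta,\tilde\theta\in\mathbb R^K$ with data $\nu_w,\nu_{\tilde w}$ respectively, where $w,\tilde w\in\mathcal W^+$. Suppose that $p=p_\theta$ and $\tilde p=p_{\tilde\theta}$ are positive on the data, and that $\theta_i(1-g_i)=\tilde\theta_i(1-\tilde g_i)=0$ for all $i$. Computing $N\sum_i(g_i-\tilde g_i)(\theta_i-\tilde\theta_i)$ in two ways gives

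$$N\sum_i\big[\theta_i(1-\tilde g_i)+\tilde\theta_i(1-g_i)\big]+\int\frac{(p-\tilde p)^2}{p\tilde p}\,d\nu_w=\sum_r(w_r-\tilde w_r)\frac{p-\tilde p}{\tilde p}(y_r).\tag{7}$$

If both vectors are MLEs, the first sum is nonnegative. Each node has weight at least $W/2$, so (1) and the Cauchy–Schwarz inequality give $\int(p-\tilde p)^2d\nu_w\lesssim|w-\tilde w|^2/W$. For MLEs we conclude that

$$\max_r|p-\tilde p|(y_r)\lesssim\frac{|w-\tilde w|}W,\qquad\int|p-\tilde p|\,d\nu_0\lesssim\frac NW|w-\tilde w|.\tag{8}$$

The next proposition shifts selected margins by prescribed amounts while nearly preserving volume.

**PROPOSITION 4.3.** *There is a constant $C_1=C_1(R)$ with the following property. Let $|S|<k$, let $V$ be a set of $m\le k$ bins with $S\not\subseteq V$, and let $\sigma\in[0,s]^V$, where $\Lambda^{C_1}Q^ms\le W/N$. There is a map $\Phi:\mathcal W_S\to\mathcal W^+$ such that:*

*(a) $\operatorname{vol}\Phi(A)\ge\frac12\operatorname{vol}A$ for every Borel set $A\subseteq\mathcal W_S$.*

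*(b) For each $w\in\mathcal W_S$, there is a vector $\theta'\in\mathbb R^K$ vanishing outside $S$ such that, for the data $\nu_{\Phi(w)}$, we have $p_{\theta'}>0$ on the data and $g_i(\theta')=1$ on $S$.*

*(c) Let $\gamma_i$ be the margins at $w$. Define $\gamma_i'$ by (2) from $\theta'$, $\nu_{\Phi(w)}$ and the same set $S$. Then $\gamma_i'=\gamma_i+\sigma_i$ on $V$, and $|\gamma_i'-\gamma_i|\le\Lambda^{C_1}Q^ms$ for every $i$.*

PROOF. Put $\beta=Q^ms$, so that $\beta\le N^{-1/2}$. The implicit constants below do not depend on $C_1$.

*Moving the masses.* Define $v$ to be zero outside $S$, and

$$v_b=f(u_b)\Big/\prod_{b'\in S\setminus\{b\}}\frac{u_b-u_{b'}}{\sqrt k}\qquad(b\in S).$$

Here $f$ is the polynomial of degree less than $|V\cap S|$ for which $v_b\pi_S(b)=\sigma_b$ on $V\cap S$. It is zero if that set is empty. Lagrange's formula gives $\|f\|\lesssim\beta$, so $|v_b|\pi_S(b)\lesssim\beta$ throughout $S$.

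The sum $\sum_bv_b$ is a multiple of a divided difference of $f$ of order $|S|-1$. It vanishes because $|V\cap S|\le|S|-1$. Writing $A_z(u)=h^{-1}\int_{-h/2}^{h/2}e_z(u+x)\,dx$, we also have

$$p_v(z)=\frac{k^{(|S|-1)/2}}{2\pi\mathrm i}\oint_{|u|=2\sqrt k}\frac{f(u)A_z(u)}{\prod_{b\in S}(u-u_b)}\,du .$$

On the contour, $|u-u_b|\ge\sqrt k$. Hence $|p_v|\lesssim\beta$ on the data.

Let $\theta$ be the MLE at $w$, and set $\theta'=\theta+v$, $p=p_\theta$ and $p'=p_{\theta'}$. Then $1\lesssim p'\lesssim1$ on the data. Note that $v$ does not depend on $w$.

*Moving the weights.* Put

$$F_w=\int\Big(\frac1{p'(z)}-\frac1{p(z)}\Big)e_z\,d\nu_0(z)=-\int\frac{p_v(z)}{p(z)p'(z)}\,e_z\,d\nu_0(z),$$

so that $\|F_w\|\lesssim N\beta$. Apply Proposition 3.1(b) on $S\cup V$ to choose $\mu$ such that $H=F_w+G_\mu$ has mean $0$ on each bin of $S$, and mean $-N\sigma_i\pi_S(i)$ on each bin $i\in V\setminus S$. Since $\pi_S(i)/\pi_{S\cup V}(i)\le Q^m$, we get $|\mu|\lesssim N\beta$ and $\|H\|\lesssim N\beta$. Define $w'=\Phi(w)$ by

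$$w_r'=\Big(\frac{w_r}{p(y_r)}+\mu_r\Big)p'(y_r).$$

The function $g$ for $\theta'$ and $\nu_{w'}$ is then exactly $g'=g+H/N$. This proves (b) and the equalities in (c). Proposition 3.1(a) gives $|g_i'-g_i|\lesssim\beta\pi_S(i)$ outside $S$, which completes (c) when $C_1$ is large. The total mass is preserved, because

$$\nu_{w'}(\mathbb R)=N\sum_i\theta_i'g_i'=N\sum_i\theta'_i=N.$$

*Comparing volumes.* We have

$$w_r'-w_r=w_r\,p_v(y_r)/p(y_r)+\mu_r\,p'(y_r),$$

and so $|w'-w|\lesssim N\beta$. By (8),

$$\|F_w-F_{\tilde w}\|\lesssim(N\beta/W)|w-\tilde w|\qquad(w,\tilde w\in\mathcal W_S).$$

By linearity, the same bound holds for the change in $\mu$. Using (8) again at the nodes, the map $w\mapsto w'-w$ has Lipschitz constant $\lesssim N\beta/W$.

Now $N\beta/W\le\Lambda^{-C_1}$. For large $C_1$, the displacement is therefore at most $W/(8k)$, and its Lipschitz constant is at most $1/(4k)$. Thus $\Phi$ maps into $\mathcal W^+$, is bi-Lipschitz, and multiplies volumes by at least $(1-1/(4k))^{2k-1}\ge1/2$. ■

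It follows that if Borel sets $A_1,A_2,\dots$ have pairwise disjoint images under maps of this kind, then

$$\sum_j\Pr(A_j)\le2e<6.\tag{9}$$

The same set may appear several times with different maps.

**PROPOSITION 4.4.** *Let $m=\lceil\sqrt k\,\rceil$. There is a number $\gamma\gtrsim N^{-1/2}Q^{-4m-2}$, not depending on $\nu_0$, such that with probability at least $1-13\Lambda^{-2}$, the vector $w$ is sparse and all margins are at least $\gamma$.*

PROOF. We first show that few margins are small, by a union bound over all supports. We then exclude the remaining ones by a much smaller union bound.

*Step 1.* Put

$$s=(W/N)\Lambda^{-C_1}Q^{-m},\qquad\tau=sQ^{-2m}\Lambda^{-2}.$$

Fix $S$ and $V$ with $|S|<k$, $|V|=m$ and $S\not\subseteq V$. Let $A$ be the set of $w\in\mathcal W_S$ with $\gamma_i<\tau$ for all $i\in V$. Apply Proposition 4.3 to $A$ for every $\sigma\in(\tau\mathbb Z\cap[0,s])^V$.

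The images are disjoint. Indeed, fix an image point $w'$, and apply (7) to two candidates for $\theta'$. The first sum and the right side vanish, so their functions $p_{\theta'}$ agree at the nodes. The candidates are then equal by Proposition 3.1(b). Thus $w'$ determines $\gamma'$, and hence $\sigma_i=\tau\lfloor\gamma_i'/\tau\rfloor$.

By (9), $\Pr(A)\le6(\tau/s)^m\le6Q^{-2k}\Lambda^{-2}$. There are at most $Q^{2k}$ pairs $(S,V)$. Also, any $m+1$ bins include $m$ bins which do not cover $S$. Hence, with probability at most $6\Lambda^{-2}$, $w$ is sparse and more than $m$ margins are below $\tau$.

*Step 2.* Put

$$s'=\tfrac12\tau\Lambda^{-C_1}Q^{-1},\qquad\gamma=s'Q^{-m-1}\Lambda^{-2}.$$

Fix disjoint sets $E_1,E_2$ with $|E_1\cup E_2|\le m$, and a bin $b\in E_1\cup E_2$. For each $S$, let $A_S$ consist of those $w\in\mathcal W_S$ for which

$$\{i\in S:\gamma_i<\tau\}=E_1,\qquad\{i\notin S:\gamma_i<\tau\}=E_2,\qquad\gamma_b<\gamma .$$

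If $A_S$ is nonempty, then $S\ne\{b\}$, since otherwise $\gamma_b=1$. Apply Proposition 4.3 to $A_S$ with $V=\{b\}$, for every $\sigma_b\in\gamma\mathbb Z\cap[0,s']$. No margin changes by more than $\tau/2$. Consequently:

- $g_i'=1$ on $E_1$, and $\theta_i'=0$ on $E_2$;
- $\theta_i'\ge0$ and $g_i'\le1$ outside $E_1\cup E_2$;
- $S=E_1\cup\operatorname{supp}\theta'$.

Suppose that two such vectors $\theta'$, possibly from different sets $S$, belong to the same image point. By the first two properties, every term in the first sum of (7) is nonnegative. The right side is zero, so their functions $p_{\theta'}$ agree at the nodes. Their difference is supported on fewer than $2k$ bins, and is therefore zero.

Thus the image point determines $\theta'$, then $S$, and then $\sigma_b=\gamma\lfloor\gamma_b'/\gamma\rfloor$. The images are disjoint over all pairs $(S,\sigma_b)$, and (9) gives

$$\sum_S\Pr(A_S)\le6\gamma/s' .$$

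There are at most $m(2K+1)^m\le Q^{m+1}$ triples $(E_1,E_2,b)$. These events therefore have total probability at most $6\Lambda^{-2}$. Adding the bounds of Step 1 and Proposition 4.2 proves the claim. ■

### 4.3 The Rate of Convergence

**THEOREM 4.1.** *For every $R>0$ there are $C$ and $N_0$ with the following property. Let $N\ge N_0$, $2\le K\le N$ and $x_1,\dots,x_N\in[-R,R]$, and put*

$$T=N\,\Lambda^C\,K^{24\sqrt{\log N/\log\log N}}.$$

*With probability at least $1-1/\Lambda$ over the standard Gaussian noise, the MLE $\hat\theta$ on $K$ equal bins is unique, has fewer than $k$ nonzero entries, and satisfies*

$$D(\hat\theta\|\theta^{t+1})\le(1-1/T)\,D(\hat\theta\|\theta^t)\qquad\text{for all }t\ge0 .$$

*On this event, $L(\hat\theta)-L(\theta^t)\le e^{-t/T}\log K$ and $\mathcal I_t\le e^{-t/(2T)}\sqrt{\log K}$.*

PROOF. With probability at least $1-15\Lambda^{-2}\ge1-1/\Lambda$, the conclusions of Propositions 4.1 and 4.4 both hold. Let $\tilde L$, $\tilde g$, $\tilde\theta$ and $S$ be the log-likelihood, gradient, MLE and support for $\nu_w$. Since $K\le N$, we have $\log(1/\gamma)=O(\log^{3/2}N)$. Hence Proposition 3.2 is available with either $\gamma$ or $\gamma/2$.

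We first transfer the margins to the real data. Let $\hat\theta$ be any MLE for $\nu$. The partial derivatives of $L-\tilde L$ are at most $\eta$ in absolute value on $\Delta$. Therefore $\tilde L(\tilde\theta)-\tilde L(\hat\theta)\le2\eta$. Proposition 3.2 for $\nu_w$ applies with $\rho\le\eta^{2/3}$, and gives

$$|\hat\theta_b-\tilde\theta_b|\le2\eta^{1/3}\tilde\theta_b\quad(b\in S),\qquad\|\hat\theta-\tilde\theta\|_1\le3\eta^{1/3}.$$

By (1), $|\partial g_i/\partial\theta_b|\lesssim1$ on $\Delta$. Hence $|g_i(\hat\theta)-\tilde g_i(\tilde\theta)|\lesssim\eta^{1/3}$. For $i\notin S$, this error is less than half of $1-\tilde g_i(\tilde\theta)\ge\gamma^2/(kQ)$. It follows that $\hat\theta$ has support $S$ and margins at least $\gamma/2$. Proposition 3.2 now applies to $\nu$, and $\hat\theta$ is unique.

Write $D_t=D(\hat\theta\|\theta^t)$ and $\Gamma_t=L(\hat\theta)-L(\theta^t)$. Proposition 2.1 with $\theta^\circ=\theta^+=\hat\theta$ gives

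$$D_{t+1}\le D_t-\Gamma_t,\qquad D_t\le D_0\le\log K.\tag{10}$$

Let $\rho=4\Lambda^{C_0}Q\gamma^{-2}\Gamma_t$. If $\rho\le1/16$, then $|\theta_b^t/\hat\theta_b-1|\le2\sqrt\rho\le1/2$ on $S$. Since $\psi(x)\le(x-1)^2$ for $x\ge1/2$,

$$D_t=\sum_{i\notin S}\theta_i^t+\sum_{b\in S}\hat\theta_b\,\psi(\theta_b^t/\hat\theta_b)\le5\rho .$$

If $\rho>1/16$, then $D_t\le16\rho\log K$ by (10). In both cases,

$$D_t\lesssim NQ^{8m+5}\,\Gamma_t\lesssim NK^{8m+5}\,\Gamma_t .$$

For large $N$, we have $8m+5\le24\sqrt{\log N/\log\log N}$. Thus $D_t\le T\Gamma_t$, and (10) gives the contraction. The last two claims follow from $\Gamma_t\le D_t$ and Pinsker's inequality $2\mathcal I_t^2\le D_t$. ■

The exponent of $N$ cannot be lowered, even for ordinary data distributions.

**THEOREM 4.2.** *Fix $R>0$ and $B\ge1$. Let the records be independent with a density $f\le B/(2R)$ on $\Omega$, and let $K\le e^{\sqrt{\log N}}$. Assume one of the following:*

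*(a) $f$ is constant on each bin, and $K\ge\log N$;*

*(b) $f\ge1/(2RB)$ on $\Omega$, and $K\ge\log^3N$.*

*Then for $N\ge N_0(R,B)$, with probability at least $1-2/\Lambda$ over the records and the noise, the conclusions of Theorem 4.1 hold and*

$$\mathcal I_t\ge(8B)^{-2}\exp\Big(-\frac{4tK\log N}N\Big)\qquad\text{for all }t\ge0 .$$

PROOF. (a) Theorem 4.1 applies conditionally on the records. Let $S$ be the support of $\hat\theta$, and let $\theta^\circ$ be the vector of bin probabilities of $f$.

We bound the likelihood ratio by Shtarkov's sum [17]. Each $\varphi a_i$ is a probability density, so expanding the product gives

$$\mathbb E\max_{\theta\in\Delta}\prod_j\frac{p_\theta(z_j)}{p_{\theta^\circ}(z_j)}\le\sum_{i_1,\dots,i_N}\max_{\theta\in\Delta}\prod_j\theta_{i_j}\le(N+1)^K .$$

The last step holds because the sequences with given bin counts contribute at most $1$ in total. Thus, with probability at least $1-1/N$,

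$$L(\hat\theta)-L(\theta^\circ)\le2K\log N/N .$$

Next, $g_i(\theta^\circ)$ is an average of $N$ independent terms with mean $1$. Their variances are bounded in terms of $R$, since $a_i(z)/p_{\theta^\circ}(z)\le e^{2R|z|+R^2/2}$. By Chebyshev's inequality, all $g_i(\theta^\circ)\le2$ with probability $1-O(K/N)$.

On these events, the vector $\theta^+$ of Proposition 2.1 has entries at most $2B/K$. That proposition gives

$$D(\theta^+\|\theta^t)\le\log(2B)+2tK\log N/N .$$

The mass of $\theta^+$ on $S$ is at most $2Bk/K\le1/2$. Let $r_t=\sum_{i\notin S}\theta_i^t$. Merging the bins into $S$ and its complement does not increase divergence, so

$$D(\theta^+\|\theta^t)\ge\tfrac12\log(1/r_t)-\log2 .$$

Hence $\mathcal I_t\ge r_t\ge(4B)^{-2}e^{-4tK\log N/N}$. The failure probability is at most $1/\Lambda+O(K/N)$.

(b) We replace $f$ by a histogram with the same first moments. In $L_2(\Omega)$, let $\mathsf H$ and $\Pi$ be the orthogonal projections onto the histograms and onto the polynomials of degree less than $k$. Such polynomials satisfy the Markov and Nikolskii inequalities $\|P'\|_2\le Ck^2\|P\|_2$ and $\|P\|_\infty\le Ck\|P\|_2$; see [9].

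Since $\|P-\mathsf HP\|_2\le h\|P'\|_2$, both $(I-\mathsf H)\Pi$ and its adjoint have norm $O(k^2/K)=o(1)$. The equation $\Pi\mathsf HP=\Pi(f-\mathsf Hf)$ therefore has a solution of degree less than $k$, with $\|P\|_\infty=O(k^3/K)=o(1)$.

Put $f^\circ=\mathsf H(f+P)$. Then $0\le f^\circ\le2B/(2R)$, and $f^\circ$ has the same moments as $f$ of orders $0,\dots,k-1$. In particular, it is a density. The expansion $e_z(u)=\sum_r\mathrm{He}_r(z)u^r/r!$ and orthogonality give

$$\|(f-f^\circ)*\varphi\|_1\le2\Big(\sum_{r\ge k}R^{2r}/r!\Big)^{1/2}\le N^{-3}.$$

The laws of the $N$ reports under $f$ and $f^\circ$ thus differ by at most $N^{-2}$ in total variation. The conclusions depend only on the reports, so they follow from (a) for $f^\circ$, with $2B$ in place of $B$. ■

For $K\le e^{\sqrt{\log N}}$, we have $K^{\sqrt{\log N/\log\log N}}\le\Lambda$. The two theorems then combine as follows.

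**OBSERVATION 4.1.** *Under the assumptions of Theorem 4.2, with probability $1-o(1)$ and simultaneously for all $0<\varepsilon\le(8B)^{-4}$, the first iteration at which $\mathcal I_t\le\varepsilon$ is*

$$t=N^{1+O(1/\sqrt{\log\log N})}\,\log(1/\varepsilon).$$

## 5. CONCLUSIONS AND SUMMARY

For Gaussian noise and at most $e^{\sqrt{\log N}}$ equal bins on a fixed domain, the reconstruction algorithm of [1] converges geometrically from its first step, with high probability and for every database. Each digit of accuracy costs at most $N^{1+o(1)}$ iterations, and Theorem 4.2 gives broad conditions under which this cost is necessary.

These results are asymptotic in $N$. They concern the distance to the MLE, not the distance to the true density. We do not claim that the upper bound is sharp for $K<\log N$ or $K>e^{\sqrt{\log N}}$. Other noise distributions are not covered.

## APPENDIX

### A. Proof of Proposition 3.1

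(a) For each $b\in U$, the function $F$ has a zero $\xi_b$ in the interior of $\Omega_b$. Apply the maximum principle to $F(u)/\prod_b(u-\xi_b)$. Since $|u-\xi_b|\ge\sqrt k$ on the circle $|u|=2\sqrt k$, we get

$$|F(u)|\le\|F\|\prod_{b\in U}\frac{|u-\xi_b|}{\sqrt k}\qquad(|u|\le2\sqrt k).$$

For $u\in\Omega_i$ with $i\notin U$, we have $|u-\xi_b|\le2|u_i-u_b|$. For $|u|\le R+1$, we have $|u-\xi_b|\le2R+1$. Both claims follow.

(b) First let all $\alpha_b=0$, and let $\mu$ be any solution. Put $\tilde F=e^{u^2/2}F$. Then $\tilde F+\sum_{r\le q}\mu_re^{y_ru}$ has $q$ distinct zeros in $\Omega$. By Rolle's theorem, applying $\frac d{du}-y=e^{yu}\frac d{du}e^{-yu}$ loses at most one zero. Hence, for

$$\mathcal D_r=\prod_{j\le q,\ j\ne r}\Big(\frac d{du}-y_j\Big),$$

there is a point $\xi\in\Omega$ with

$$|\mu_r|\,e^{y_r\xi}\prod_{j\le q,\ j\ne r}|y_r-y_j|=|\mathcal D_r\tilde F(\xi)| .$$

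The product on the left is

$$(r-1)!\,(q-r)!\,k^{-(q-1)/2}\ge2^{-q}e^{-k}k^{(q-1)/2}.$$

Cauchy's estimates give $|\tilde F^{(j)}(\xi)|\lesssim j!\,k^{-j/2}\|F\|\le(2\sqrt k)^j\|F\|$ for $j\le2k$. Since $|y_j|\le2\sqrt k$, the right side is $\lesssim(4\sqrt k)^{q-1}\|F\|$. Thus $|\mu|\lesssim\|F\|$.

Taking $F=0$ shows that the square matrix $(a_b(y_r))_{b\in U,\,r\le q}$ is invertible. This gives existence, uniqueness, linearity and the last assertion.

For general $\alpha$, let $\ell_b$ be the Lagrange polynomials for the centers of the bins in $U$. They have degree less than $K$, and $\|\ell_b\|\le3^q/\pi_U(b)$. On polynomials of degree less than $K$, Bernstein's inequality for the disc gives $\|P'\|\le K\|P\|/(2\sqrt k)$. By Taylor's formula, the moving average $\mathsf AP(u)=h^{-1}\int_{-h/2}^{h/2}P(u+x)\,dx$ therefore satisfies

$$\|\mathsf A-I\|\le e^{R/(2\sqrt k)}-1\le1/2$$

on this space. The polynomial $F_b=\mathsf A^{-1}\ell_b$ has mean $1$ on bin $b$, mean $0$ on the other bins of $U$, and $\|F_b\|\lesssim1/\pi_U(b)$. Apply the first case to $F-\sum_b\alpha_bF_b$.

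(c) If $|\operatorname{Im}z|\le1/R$ and $u\in\Omega$, then $|\arg e_z(u)|\le1$. Thus $|p_\theta(z)|\ge\cos(1)\,p_\theta(\operatorname{Re}z)$. By (1), both functions are analytic and $\lesssim1$ in absolute value on the rectangle $|\operatorname{Re}z|\le4\sqrt k$, $|\operatorname{Im}z|\le1/R$.

We use Bernstein's approximation theorem [9]. It states that a function analytic and bounded by $H$ inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho>1$ is within $2H\varrho^{-M}/(\varrho-1)$ on $[-1,1]$ of a polynomial of degree at most $M$. After rescaling $J$ to $[-1,1]$, we may take $\varrho=1+1/(2R\sqrt k)$. The error is below $\eta/2$, because $M/\sqrt k\ge\log^{5/2}N$. ■

### B. Proof of Proposition 4.1

Let $P_q$ be the Chebyshev polynomials of the first kind. For $z\in J$, put

$$\mathbf P(z)=\big(P_q(z/(2\sqrt k))\big)_{q=1}^M,$$

so that $|\mathbf P(z)|_\infty\le1$. We show that the law of a sum of these vectors changes little under a shift of size $2kW$. Total variation distance is denoted by $\mathrm{TV}$.

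*One group of $M$ points.* Let $c_1,\dots,c_M$ be the zeros of $P_M$, and let $A=(P_q'(c_r))_{q,r=1}^M$. The Lagrange polynomials for these points are

$$\ell_r=M^{-1}\Big(1+2\sum_{q=1}^{M-1}P_q(c_r)P_q\Big),$$

so $|\ell_r|\le2$ on $[-1,1]$. The Chebyshev coefficients of $\int_0^x\ell_r$ are therefore at most $4$ in absolute value. Those of orders $1,\dots,M$ form the $r$-th row of a left inverse of $A$. Hence $\|A^{-1}\|_{\infty\to\infty}\le4M$.

On the cube $|x|_\infty\le M^{-8}$, define

$$\Psi(x)=A^{-1}\Big(\sum_r\big[P_q(c_r+x_r)-P_q(c_r)\big]\Big)_{q=1}^M .$$

Since $|P_q''|\le M^4$ on $[-1,1]$, we have $\|D\Psi-I\|_{\infty\to\infty}\le4M^{-2}$. So $\Psi$ is injective, and its Jacobian determinant is at most $(1+4M^{-2})^M$. By the contraction principle, its image contains the cube scaled by $1-4M^{-2}$. Thus, for uniform $x$, the law of $\Psi(x)$ is within $O(1/M)$ of the uniform law on the cube. A shift of size at most $4M^{-10}$ in each coordinate changes the uniform law by $O(1/M)$.

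Let $\zeta_r$ be independent and uniform on the disjoint intervals $J_r=2\sqrt k\,[c_r-M^{-8},c_r+M^{-8}]\subset J$, and put $\Xi=\sum_r\mathbf P(\zeta_r)$. We have shown that

$$\mathrm{TV}(\Xi,\Xi+s)\le1/2\qquad\text{if }|s|_\infty\le M^{-11}.$$

*Many groups.* We use Mineka's coupling argument; see [14]. For such an $s$, let $\lambda$ be the minimum of the laws of $\Xi$ and $\Xi-s$. It has mass at least $1/2$, and the law of $\Xi$ dominates the average of $\lambda$ and its translate by $s$. Thus, with probability at least $1/2$, we may generate $\Xi$ as a random vector plus $s$ times an independent fair bit.

Let $\Sigma$ be the sum of $n=\lfloor N/\Lambda\rfloor$ independent copies of $\Xi$. Except with probability $e^{-\Omega(n)}$, it contains at least $n/4$ such bits. The sum of these bits is binomial, and shifting it by $1$ changes its law by $O(n^{-1/2})$. Splitting a larger shift into small ones now gives

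$$\mathrm{TV}(\Sigma,\Sigma+s)=O(M^{11}kW/\sqrt n)\le\tfrac14\Lambda^{-2}\qquad\text{if }|s|_\infty\le2kW.\tag{11}$$

*The reports.* Each $z_j$ has density at least $e^{-3k}$ on $J$, and $e^{3k}M^8=o(\Lambda)$. Apply the Gaussian tail bound, and Chernoff's bound on a partition of $J$ into intervals of length between $M^{-2}/4$ and $M^{-2}/2$. With probability at least $1-1/N$:

- all $|z_j|\le3\sqrt{\log N}$;
- at least $N/2$ reports lie in $J$;
- every subinterval of $J$ of length $M^{-2}$ contains at least $2N/\Lambda$ reports.

Condition on the set $I$ of indices with $z_j\in J$, and on the reports outside $J$. Suppose that $|I|\ge N/2$. Let $I'$ consist of the first $2kW$ indices of $I$, and put $\Sigma_0=\sum_{j\in I\setminus I'}\mathbf P(z_j)$.

The reports in $J$ remain independent, with densities at least $e^{-3k}$. Each can therefore be generated by first drawing a label, which equals $r$ with probability $e^{-3k}|J_r|$ and in that case makes the report uniform on $J_r$. By Chernoff's bound, every label $r$ occurs at least $n$ times in $I\setminus I'$, except with probability at most $1/N$. Given such labels, $\Sigma_0$ contains a copy of $\Sigma$ as an independent summand. By (11),

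$$\mathrm{TV}(\Sigma_0,\Sigma_0+s)\le\tfrac12\Lambda^{-2}\qquad\text{if }|s|_\infty\le2kW .$$

Let $\tilde z$ have the same conditional law as $z$, and let $w$ be uniform on $\mathcal W$ and independent of $\tilde z$. Put $\nu_0=\sum_{j\notin I'}\delta_{\tilde z_j}$. Each of $\int_J\mathbf P\,d\nu$ and $\int_J\mathbf P\,d\nu_w$ is distributed as $\Sigma_0$ plus an independent vector of maximum norm at most $2kW$. We may therefore couple $z$ with $(\tilde z,w)$ so that these two integrals agree with probability at least $1-\Lambda^{-2}$. If $|I|<N/2$, take $I'=\{1,\dots,2kW\}$ and use any coupling.

With probability at least $1-2\Lambda^{-2}$, the integrals agree and both $z$ and $\tilde z$ have the three properties listed above. Then $\nu$ and $\nu_w$ are spread, since $2kW\le N/\Lambda$. They coincide outside $J$. On $J$, they give the same integral to every polynomial of degree at most $M$. Proposition 3.1(c) now shows that their values of $g_i(\theta)$ differ by at most $\eta$. ■
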